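\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algorithmic,booktabs,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Th}{\mathbf\Theta}
\newcommand{\Rg}{\mathbf R_g}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{The Price of Eliminating the Disturbance Policy in Critic-Free Zero-Sum Games: Minimax Rates for Nonlinear Plants With Bounded Value}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Critic-free methods for zero-sum games discard the value function because the controller never uses it. The controller never uses the disturbance policy either. This paper determines the cost of discarding that policy too. The plant is control-affine and unknown, the disturbance is measured, and controllers are deterministic. The value function has no known parametrization, but it varies by at most $M$ on the reachable set. Performance is the excess of regulated energy over disturbance energy when the latter is at most $W$. Suppose first that both saddle-point policies are linear in known features that are dominated by the state cost. Then a switching least-squares scheme, each update of which minimizes a quartic polynomial, has excess $O(MD^{3/2}\log W)$, where $D$ is the dimension of the data from one interval. If only the control policy is linear, with $p$ bounded gains, excess $O(W^{p/(p+2)})$ is achievable. For every $p\ge2$, a feature map with $D\le4p$ is constructed on which both rates are optimal as $W\to\infty$, provided that the gain bound is not too small. For these features, the bias needed to approach the prescribed attenuation level is polynomial in $p$ with a model of the disturbance policy and exponential in $p$ without one.
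\end{abstract}

\section{Introduction}
\IEEEPARstart{D}{ISTURBANCE} attenuation is a zero-sum game between a controller and an exogenous input \cite{basar,vds}. Its solution has three parts: a value function, a minimizing control policy, and a maximizing disturbance policy. When the dynamics are unknown, reinforcement learning (RL) schemes usually parametrize all three and fit them to trajectory data \cite{luo}. Only the control policy is ever applied to the plant.

Wu, Zhu, and Su \cite{wzs} recently removed the value function from this procedure for linear games, extending their work on the regulator problem \cite{wzs-lqr}. Their policy game Riccati equation (PGRE) involves only the joint gain $\Th=\operatorname{col}(\mathbf L,-\mathbf K)$. They evaluate its residual from data by combining intervals so that the endpoint terms of every quadratic critic cancel. A policy-only identity also underlies the guarantees of Xie \emph{et al.} \cite{xpo} for single-player regularized RL with deterministic transitions. In general decision processes, however, a linear optimal policy does not make learning tractable \cite{du}.

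Existing online guarantees against an adversary rest on other information. Minimax adaptive control \cite{rantzer} and consistent model chasing \cite{ho} assume a class of plant models, and RL for large Markov games assumes a class of value functions \cite{jin}. Switching and unfalsified control \cite{fu,safonov} work from a list of candidate controllers, but may have to try each of them. The exponential lower bounds of \cite{tian,liu} concern regret against the best response in hindsight, which is a stronger benchmark than the value of the game.

The reason given in \cite{wzs} for removing the critic, that it is absent from the feedback law, applies equally to $\mathbf L$. This raises a question: \emph{can a critic-free learner also dispense with the disturbance policy?} Linear plants cannot separate the two issues, since their value function and both policies automatically have known parametrizations. We therefore study control-affine plants, for which each parametrization is a separate piece of prior knowledge. No basis for the critic is available, so the endpoint projection of \cite{wzs} does not apply.

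This article answers the question for deterministic controllers that measure the disturbance, and for plants whose value function varies by at most $M$. The criterion is the worst excess of regulated energy over disturbance energy under a disturbance budget $W$. Its contributions are the following.
\begin{itemize}
\item[1)] When both policies are linear in known features dominated by the state cost, we show that least squares on the \emph{unprojected} PGRE residual has excess $O(MD^{3/2}\log W)$. The number $D$ is determined by the features and the number of inputs. No probing signal, rank condition, or initial stabilizing policy is needed. Each update is a nonconvex problem, and computational efficiency is not claimed.
\item[2)] When only the control policy is linear, with $p$ bounded gains, we prove that the minimax excess has order $M^{2/(p+2)}W^{p/(p+2)}$ for a worst-case feature map and a large enough gain bound. A scalar disturbance and $p+3$ measured states suffice for the lower bound.
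\item[3)] For the same features and $p\ge2$, we prove that the rate in 1) is optimal up to an absolute constant as $W\to\infty$, including the exponent $3/2$. The proof uses a theorem of Nazarov on convex hulls of curves \cite{gw}. We also show that controllers that do not measure the disturbance have excess at least $W$.
\end{itemize}
Thus, knowing the form of the adversary's equilibrium policy gives an exponential saving, although the adversary need not play that policy and the controller never applies it.

\emph{Notation:} The Euclidean norm is $|\cdot|$, the Frobenius norm is $\|\cdot\|$, and $\ip{\cdot}{\cdot}$ is the corresponding inner product. Tuples of scalars and matrices are treated as Euclidean vectors. We write $(t)_+=\max(t,0)$ and $\log_+t=\log\max(t,1)$. Vertical stacking is denoted by $\operatorname{col}(\cdot)$.

\section{System Model and Zero-Sum Game}
Consider the plant
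\begin{equation}
\dot x=f(x)+g_1(x)u+g_2(x)w,\qquad x(0)=x_0,
\label{plant}
\end{equation}
with $x\in\R^n$, $u\in\R^m$, and $w\in\R^q$. The maps $f,g_1,g_2$ are smooth and unknown, and the inputs are locally square integrable. A smooth feature map $\phi:\R^n\to\R^d$ and a smooth state cost $Q\ge|\phi|^2$ are known. We scale the inputs so that the control weight is $\mathbf I_m$ and the attenuation level is $\gamma=1$. Set
\[
s\triangleq m+q,\qquad p\triangleq md,\qquad v\triangleq\operatorname{col}(w,u),\qquad \Rg\triangleq\operatorname{diag}(-\mathbf I_q,\mathbf I_m).
\]
The running payoff is $r(x,v)\triangleq Q(x)+v^\top\Rg v$. Its integral over $[0,T]$ is the \emph{excess} $E_z(T)-E_w(T)$, where
\[
E_z(T)\triangleq\int_0^T\bigl(Q+|u|^2\bigr)dt,\qquad E_w(T)\triangleq\int_0^T|w|^2dt.
\]
Fix $M>0$ and $b>0$.

\begin{assumption}\label{ass}
There are a $C^1$ function $V$ and policies $u^*,w^*$ such that
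\begin{equation}
\nabla V^\top(f+g_1u+g_2w)+r(x,v)=|u-u^*(x)|^2-|w-w^*(x)|^2
\label{hji}
\end{equation}
for all $x,u,w$. Moreover, $\sup V-\inf V\le M$ on the set reachable from $x_0$.
\end{assumption}

Equation \eqref{hji} is the Hamilton--Jacobi--Isaacs equation with its squares completed. It makes $(u^*,w^*)$ a saddle point on every finite horizon with terminal cost $V$. In particular, a controller that knows $u^*$ keeps the excess at most $M$ for all $w$ and $T$. Asymptotic stability under $(u^*,w^*)$ is not assumed.

We compare two levels of prior knowledge.

\begin{definition}
The class $\mathcal G_K$ consists of the plants that satisfy Assumption~\ref{ass} with $u^*=-\mathbf K^*\phi$, $\|\mathbf K^*\|\le b$, and $|w^*|\le b|\phi|$. The subclass $\mathcal G_\Theta$ consists of those for which also $w^*=\mathbf L^*\phi$ with $\|\mathbf L^*\|\le b$. In that case, write $\Th^*\triangleq\operatorname{col}(\mathbf L^*,-\mathbf K^*)$.
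\end{definition}

\begin{definition}\label{def:ctrl}
A \emph{controller} is a deterministic nonanticipative map from records of $(x,w)$ to inputs $u$ that is well posed in the following sense. For every plant \eqref{plant} and every $w$, the closed loop has a maximal solution on an interval $[0,T_{\max})$, every solution is a restriction of it, and $T_{\max}<\infty$ only if $x$ or $E_z$ is unbounded. For $\bullet\in\{K,\Theta\}$, the \emph{minimax excess} is
\[
\beta_\bullet(W)\triangleq\inf_{\text{controllers}}\ \sup\bigl\{E_z(T)-E_w(T)\bigr\},
\]
where the supremum is over plants in $\mathcal G_\bullet$, disturbances $w$, and times $T<T_{\max}$ with $E_w(T)\le W$.
\end{definition}

The controller may depend on $\phi,Q,M,b$, and $W$. In both classes, the applied disturbance is restricted only by its energy.

\section{Critic-Free Learning in the Joint Policy Space}
We first treat $\mathcal G_\Theta$. Since the endpoint terms cannot be cancelled, we leave them in the residual as bounded errors. Each interval is then made long enough for its payoff to dominate these errors.

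\subsection{Unprojected Policy Residual}
For a time interval $\mathcal I$ and a joint gain $\Th=\operatorname{col}(\mathbf L,-\mathbf K)\in\R^{s\times d}$, define
\[
z(\mathcal I)\triangleq\int_{\mathcal I}\bigl(Q,\ \phi\phi^\top,\ v\phi^\top\bigr)dt,\qquad
\zeta(\Th)\triangleq\bigl(1,\ -\Th^\top\Rg\Th,\ 2\Rg\Th\bigr),
\]
and $\Phi_{\mathcal I}(\Th)\triangleq\ip{\zeta(\Th)}{z(\mathcal I)}$. For a linear-quadratic game with $\phi(x)=x$, this is the data residual of \cite{wzs} with zero anchor, before projection.

The data lie in $\mathcal Z\triangleq\R\times\operatorname{span}\{\phi(x)\phi(x)^\top:x\in\R^n\}\times\R^{s\times d}$. Let
\[
D\triangleq\dim\mathcal Z\le1+\tfrac12d(d+1)+sd.
\]
With $\mathcal E(\mathcal I)\triangleq\int_{\mathcal I}(Q+|v|^2)dt$, the condition $Q\ge|\phi|^2$ gives the first of the bounds
\begin{equation}
|z(\mathcal I)|\le2\mathcal E(\mathcal I),\qquad 1+4\|\Th\|^2\le|\zeta(\Th)|^2\le\bigl(1+2\|\Th\|^2\bigr)^2.
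\label{norms}
\end{equation}

\begin{lemma}\label{lem:res}
If $u=-\mathbf K\phi$ on $\mathcal I$, then $\Phi_{\mathcal I}(\Th)\ge\int_{\mathcal I}r\,dt$. If the plant belongs to $\mathcal G_\Theta$, then $|\Phi_{\mathcal I}(\Th^*)|\le M$ for all inputs and all $\mathcal I$.
\end{lemma}
\begin{IEEEproof}
Expanding the squares gives
\[
\Phi_{\mathcal I}(\Th)=\int_{\mathcal I}\bigl(r-|u+\mathbf K\phi|^2+|w-\mathbf L\phi|^2\bigr)dt.
\]
This proves the first claim. At $\Th^*$, the integrand equals $-\dot V$ by \eqref{hji}, which proves the second.
\end{IEEEproof}

\subsection{Switching Least-Squares Design}
Algorithm~\ref{alg} fits the residuals with forgetting factor $1-1/D$. It keeps each gain until the accumulated payoff reaches $3\sqrt D$ times the root-mean-square fitting error. By \eqref{norms}, each loss $\mathcal J_k$ is coercive and has a positive minimum.

\begin{algorithm}[ht]
\caption{Critic-Free Switching Least Squares}\label{alg}
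\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\begin{algorithmic}[1]
\REQUIRE Regularization parameter $\mu>0$.
\STATE Set $t_0\gets0$ and $\mathcal J_1(\Th)\gets\mu^2|\zeta(\Th)|^2$.
\FOR{$k=1,2,\ldots$}
\STATE Let $\Th_k=\operatorname{col}(\mathbf L_k,-\mathbf K_k)$ be the lexicographically first minimizer of $\mathcal J_k$, and set $\sigma_k\gets\mathcal J_k(\Th_k)^{1/2}$.
\STATE Apply $u=-\mathbf K_k\phi(x)$ until the first time $t_k$, if any, at which $\int_{t_{k-1}}^{t_k}r\,dt=3\sqrt D\,\sigma_k$.
\STATE Set $\mathcal I_k\gets[t_{k-1},t_k]$ and $\mathcal J_{k+1}\gets(1-1/D)\mathcal J_k+\Phi_{\mathcal I_k}^2/D$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The analysis uses a determinant argument of the kind found in \cite{ay,jiang}. As in average-reward RL \cite{regal}, the variation of the value function is paid for at each switch.

\begin{theorem}\label{thm:up}
Apply Algorithm~\ref{alg} to any plant \eqref{plant} with any $w$. Let $T<T_{\max}$ and $\mathcal E\triangleq E_z(T)+E_w(T)$. Then at most $2D\log_+(2\mathcal E/\mu)$ switches occur in $[0,T]$. Suppose further that some $\Th^\circ$ and $M^\circ,\epsilon_0\ge0$ satisfy
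\begin{equation}
|\Phi_{\mathcal I}(\Th^\circ)|\le M^\circ+\epsilon_0\mathcal E(\mathcal I)\quad\text{for all intervals }\mathcal I\subset[0,T].
\label{fit}
\end{equation}
Then
\begin{equation}
E_z(T)-E_w(T)\le3\sqrt D\,M^\circ+6D^{3/2}\Bigl(M^\circ\log_+\frac{2\mathcal E}{\mu}+\mu|\zeta(\Th^\circ)|\Bigr)+6D\epsilon_0\mathcal E.
\label{upper}
\end{equation}
\end{theorem}
\begin{IEEEproof}
Suppose that $t_N\le T$, and write $z_k=z(\mathcal I_k)$. Define positive definite operators on $\mathcal Z$ by
\[
\mathbf H_1=\mu^2\mathbf I,\qquad\mathbf H_{k+1}=(1-1/D)\mathbf H_k+z_kz_k^\top/D.
\]
Let $\zeta_k$ be the orthogonal projection of $\zeta(\Th_k)$ onto $\mathcal Z$. Then $\zeta_k^\top\mathbf H_k\zeta_k\le\sigma_k^2$, while Lemma~\ref{lem:res} gives $\ip{\zeta_k}{z_k}\ge3\sqrt D\sigma_k>0$ for $k\le N$. The Cauchy--Schwarz inequality yields $z_k^\top\mathbf H_k^{-1}z_k\ge9D$. Hence
\[
\frac{\det\mathbf H_{k+1}}{\det\mathbf H_k}
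=\Bigl(1-\frac1D\Bigr)^{D-1}\Bigl(1-\frac1D+\frac{z_k^\top\mathbf H_k^{-1}z_k}{D}\Bigr)\ge\frac9{\mathrm e}>\mathrm e.
\]
By \eqref{norms}, $\mathbf H_{N+1}\preceq\max(\mu,2\mathcal E)^2\mathbf I$. Therefore $N\le2D\log_+(2\mathcal E/\mu)$.

Now let $N$ be the number of switches in $[0,T]$, and set $\varrho=(1-1/D)^{1/2}$. In $\mathcal J_k$, the term $\Phi_{\mathcal I_j}^2$ has weight $\varrho^{2(k-1-j)}/D$, and these weights sum to at most one. Minimality of $\Th_k$, condition \eqref{fit}, and the triangle inequality give, for $k\le N+1$,
\[
\sigma_k\le\mathcal J_k(\Th^\circ)^{1/2}\le\varrho^{k-1}\mu|\zeta(\Th^\circ)|+M^\circ+\frac{\epsilon_0}{\sqrt D}\sum_{j<k}\varrho^{k-1-j}\mathcal E(\mathcal I_j).
\]
Since $(1-\varrho)^{-1}\le2D$, it follows that
\[
\sum_{k\le N+1}\sigma_k\le2D\mu|\zeta(\Th^\circ)|+(N+1)M^\circ+2\sqrt D\epsilon_0\mathcal E.
\]
The $k$th interval contributes at most $3\sqrt D\sigma_k$ to the excess, even if it is unfinished. This proves \eqref{upper}.
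\end{IEEEproof}

Switching times cannot accumulate while the energies are bounded. Thus Algorithm~\ref{alg} is a controller in the sense of Definition~\ref{def:ctrl}. The next result removes $E_z$ from the right-hand side of \eqref{upper}.

\begin{corollary}\label{cor:up}
Let $\mu=M/(1+4b^2)$ and $\Lambda\triangleq6MD^{3/2}$. On every plant in $\mathcal G_\Theta$, for all $w$ and $T<T_{\max}$, Algorithm~\ref{alg} achieves
\begin{equation}
E_z(T)-E_w(T)\le2\Lambda\log\frac{30\,(E_w(T)+\Lambda)}{\mu}.
\label{logbound}
\end{equation}
\end{corollary}
\begin{IEEEproof}
Let $X$ be the excess, and assume $X\ge0$. By Lemma~\ref{lem:res}, condition \eqref{fit} holds with $(\Th^\circ,M^\circ,\epsilon_0)=(\Th^*,M,0)$. Also $\mu|\zeta(\Th^*)|\le M$ by \eqref{norms}. Hence $X\le\Lambda(2+\log_+(2\mathcal E/\mu))$. Since $\mathcal E=2E_w+X$ and $\Lambda\ge\mu$,
\[
\log_+\frac{2\mathcal E}\mu\le\log\frac{4(E_w+\Lambda)+2X}{\mu}\le\log\frac{4(E_w+\Lambda)}\mu+\frac X{2\Lambda}.
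\]
Solving for $X$ and using $4\mathrm e^2<30$ gives \eqref{logbound}.
\end{IEEEproof}

\begin{remark}
Theorem~\ref{thm:up} holds for every $\mu>0$, so $M$ and $b$ need not be known. If $V$ is unbounded, $M^\circ$ may be taken as its variation along the realized trajectory, although the theorem does not bound that variation. Approximate features are also covered. If $|\operatorname{col}(w^*,u^*)-\Th^\circ\phi|\le\delta|\phi|$, then expanding \eqref{hji} gives \eqref{fit} with $\epsilon_0=\delta(1+2\|\Th^\circ\|+\delta)$. These are performance bounds, and they do not assert that $\Th_k\to\Th^*$.
\end{remark}

\section{Learning Without the Disturbance Policy}
On $\mathcal G_K$, the last square in \eqref{hji} has no parametrization. Dropping it leaves the one-sided test
\begin{equation}
\int_{\mathcal I}r\,dt\le M+\int_{\mathcal I}|u+\mathbf K^*\phi|^2dt.
\label{onesided}
\end{equation}
A gain that performs poorly then rules out only a neighborhood of itself. This suggests the classical strategy of trying candidates in turn \cite{fu,safonov}.

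\begin{proposition}\label{prop:net}
If $\delta\triangleq3b(M/W)^{1/(p+2)}\le\min(b,1/2)$, then
\[
\beta_K(W)\le(12b^2+3)\,M^{2/(p+2)}W^{p/(p+2)}.
\]
\end{proposition}
\begin{IEEEproof}
The ball $\|\mathbf K\|\le b$ has a $\delta$-net with $\mathcal N\le(3b/\delta)^p=(W/M)^{p/(p+2)}$ elements. Apply them in a fixed order. Move to the next gain, if there is one, when the integral of $r-\delta^2|\phi|^2$ under the current gain reaches $2M$. By \eqref{onesided}, a gain within $\delta$ of $\mathbf K^*$ never reaches this threshold. Hence $E_z-E_w\le\delta^2E_z+2M\mathcal N$. Rearranging gives $E_z-E_w\le\frac43(\delta^2W+2M\mathcal N)$, which implies the claim.
\end{IEEEproof}

This controller ignores almost all of the state record. The next section shows that its exponent nevertheless cannot be improved in general.

\section{Lower Bound Analysis}\label{sec:low}
Throughout this section, $m$ and $d$ are arbitrary, $q=1$, $n=p+3$, and $b\ge3\sqrt d$. Choose a smooth $1$-periodic map $\psi:\R\to\R^d$ with $\int_0^1\psi_i^2=1$, whose components are supported, within one period, in disjoint closed subintervals of $(0,1)$. Write $x=(c,a,y,\mathbf Z)\in\R^3\times\R^{m\times d}$, and set
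\begin{equation}
x_0=(0,1,0,\mathbf0),\qquad\phi(x)=a\psi(c),\qquad Q=|\phi|^2.
\label{features}
\end{equation}
The matrix $\phi\phi^\top$ is diagonal, so $D=1+2d+p\le4p$.

Fix a controller. We run it on a reference plant, and then construct a plant in the required class that produces the same record.

\subsection{Reference Experiment}
Given $\tau>0$ and an energy cap $\bar E>0$, the reference plant is
\begin{equation}
\dot c=1/\tau,\qquad\dot a=0,\qquad\dot y=0,\qquad\dot{\mathbf Z}=a\,u\psi(c)^\top.
\label{ref}
\end{equation}
Call $[(k-1)\tau,k\tau]$ \emph{round} $k$. At its end, form
\[
\mathbf U_k\triangleq\frac1\tau\int_{(k-1)\tau}^{k\tau}u\psi^\top dt,\qquad Y_k\triangleq(\sqrt d,\mathbf U_k)\in\R^{p+1}.
\]
The adversary then selects a \emph{reply} $\omega_k$ with $|\omega_k|\le|Y_k|$, and applies $w=\omega_k\psi_1(c)$ during round $k+1$. In round $1$, it applies $w=0$.

The experiment stops at the first time $T$ with $E_z(T)=\bar E$. This time exists, because each round adds at least $\tau d$ to $E_z$, and the state of \eqref{ref} cannot escape in finite time while $E_z$ is bounded. Let $N$ be the number of completed rounds. Bessel's inequality and the form of $w$ give
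\begin{equation}
\sum_{k\le N}\tau|Y_k|^2\le\bar E,\qquad E_w(T)\le\sum_{k\le N}\tau\omega_k^2.
\label{bessel}
\end{equation}
In particular, $\tau|Y_k|\le(\tau\bar E)^{1/2}$. We always choose $\tau$ so small that
\begin{equation}
19\tau d+14(\tau d\bar E)^{1/2}\le M/8.
\label{tau}
\end{equation}

The following lemma reduces the construction of a plant to a bound on partial sums.

\begin{lemma}\label{lem:real}
Let $\theta\in\R^{m\times d}$ satisfy $\|\theta\|\le\sqrt d$, and let $|l_k|\le3\sqrt d$ for all $k\in\mathbb Z$. Define
\[
\Delta_k\triangleq\tau\bigl(\|\theta\|^2-d-2\ip{\mathbf U_k}{\theta}+2\omega_kl_k-l_k^2\bigr),\qquad1\le k\le N.
\]
If $|\sum_{k\le j}\Delta_k|\le M/8$ for all $j\le N$, then the record on $[0,T]$ is a closed-loop trajectory of a plant in $\mathcal G_K$. If $l_k$ is constant, that plant belongs to $\mathcal G_\Theta$.
\end{lemma}
\begin{IEEEproof}
Put $\omega_k=0$ for $k\notin\{1,\ldots,N\}$. For $c\in[k,k+1]$, let $\bar w(c)=\omega_k\psi_1(c)$ and $\lambda(c)=l_k\psi_1(c)$. Both functions are smooth, because $\psi_1$ vanishes near the integers. Define
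\begin{align*}
u^*(x)&=a\theta\psi(c),\qquad w^*(x)=a\lambda(c),\\
h(x,v)&=|u^*|^2-|w^*|^2-Q-2u^\top u^*+2ww^*,\\
\kappa(c)&=|\theta\psi|^2-|\psi|^2+2\bar w\lambda-\lambda^2,\\
V(x)&=y-2\ip{\theta}{\mathbf Z}+\tau\int_0^c\kappa(c')\,dc'.
\end{align*}
Let $\chi$ be smooth, equal to one on $[-M/4,M/4]$, and zero outside $(-M/2,M/2)$. Consider the smooth control-affine plant
\begin{equation}
\dot c=1/\tau,\qquad\dot a=\chi'(V)\,h,\qquad\dot y=h+2u^\top u^*-\kappa(c),\qquad\dot{\mathbf Z}=a\,u\psi(c)^\top.
\label{hard}
\end{equation}

Differentiation gives $\dot V=h$ for all $(x,v)$, which is \eqref{hji}. Along any trajectory from $x_0$, the difference $a-\chi(V)$ is therefore constant, and it is initially zero. Every term of $h$ contains the factor $a$. Thus $\dot V=\chi(V)\tilde h(t)$ for a locally integrable $\tilde h$. The constants $\pm M/2$ solve this scalar equation, so uniqueness and $V(x_0)=0$ give $|V|<M/2$. Assumption~\ref{ass} follows. Since $\mathbf K^*=-\theta$ and $|w^*|\le3\sqrt d\,|\phi|$, the plant belongs to $\mathcal G_K$. If $l_k\equiv l$, then $w^*=l\phi_1$, and it belongs to $\mathcal G_\Theta$.

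It remains to show that the reference record solves \eqref{hard}. On this record, $a=1$ and $w=\bar w(c)$, so the right-hand side of the equation for $y$ vanishes. Moreover,
\[
V(x(t))=\int_0^t\bigl(|\theta\psi|^2-|\psi|^2-2u^\top\theta\psi\bigr)dt'+\int_0^t\bigl(2\bar w\lambda-\lambda^2\bigr)dt'.
\]
The first integral over round $k$ and the second over round $k+1$ add up to $\Delta_k$. Over any part of one round, the two integrals are bounded in absolute value by $\tau d+2(\tau d\bar E)^{1/2}$ and $9\tau d+6(\tau d\bar E)^{1/2}$, respectively. For $t\le T$ in round $j+1$, the difference $V(x(t))-\sum_{k\le j}\Delta_k$ consists of one such piece of the first integral and at most two of the second, from rounds $1$ and $j+1$. By \eqref{tau}, $|V(x(t))|\le M/4$. Hence $\chi'(V)=0$ on the record, and the equation for $a$ also holds.
\end{IEEEproof}

\subsection{Unmodeled Disturbance Policy}
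In the next proof, the adversary spends slightly less energy than the controller in every round. For most control gains, a suitable disturbance policy then explains the entire record. The gain is hidden by an averaging argument, as in lower bounds for continuum-armed bandits \cite{kleinberg}.

\begin{theorem}\label{thm:K}
For the features \eqref{features}, $b\ge3\sqrt d$, and $W\ge M$,
\[
\beta_K(W)\ge\tfrac19M^{2/(p+2)}W^{p/(p+2)}.
\]
\end{theorem}
\begin{IEEEproof}
Let $\delta=\frac13(M/W)^{1/(p+2)}\le\frac13$. Run the experiment with $\bar E=W$ and $\omega_k=(1-\delta^2)^{1/2}|Y_k|$. By \eqref{bessel}, $E_w(T)\le(1-\delta^2)W$. The excess is thus at least $\delta^2W$, which is the claimed bound. We must realize this record in $\mathcal G_K$.

For $\|\theta\|\le\sqrt d$ and $1\le k\le N$, set
\[
G_k=|Y_k|^2-\|\mathbf U_k-\theta\|^2=d-\|\theta\|^2+2\ip{\mathbf U_k}{\theta},\qquad
l_k=\omega_k-\sqrt{(\omega_k^2-G_k)_+}.
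\]
Set $l_k=0$ for all other $k$. If $G_k\le\omega_k^2$, then $l_k=G_k/(\omega_k+\sqrt{\omega_k^2-G_k})$. Otherwise, $l_k=\omega_k<G_k/\omega_k$. Since $|G_k|\le d+2\sqrt d\|\mathbf U_k\|\le\sqrt{5d}\,|Y_k|$, both cases give $|l_k|\le|G_k|/\omega_k<3\sqrt d$. Also $2\omega_kl_k-l_k^2=\min(\omega_k^2,G_k)$, so
\[
\Delta_k=-\tau\bigl(\delta^2|Y_k|^2-\|\mathbf U_k-\theta\|^2\bigr)_+.
\]

If $\Delta_k\ne0$, then $|Y_k|\le\sqrt{2d}+\|\mathbf U_k-\theta\|\le\sqrt{2d}+\delta|Y_k|$. This implies $|Y_k|<3\sqrt d$, and hence $\|\mathbf U_k-\theta\|<3\delta\sqrt d$. Draw $\theta$ uniformly from the ball of radius $\sqrt d$ in $\R^{m\times d}$. The record does not depend on $\theta$, so $\Delta_k\neq0$ with probability at most $(3\delta)^p$. Therefore
\[
\mathbb E\sum_{k\le N}|\Delta_k|\le(3\delta)^p\delta^2\sum_{k\le N}\tau|Y_k|^2\le(3\delta)^p\delta^2W=M/9.
\]
Some $\theta$ thus satisfies the hypothesis of Lemma~\ref{lem:real}.
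\end{IEEEproof}

\begin{remark}
The second player is essential here. If $g_2=0$, then $w^*=0$ is linear in any features, and Corollary~\ref{cor:up} applies. Theorem~\ref{thm:K} also needs no large disturbance policy, since $|w^*|\le b|\phi|$ in both classes.
\end{remark}

\subsection{Modeled Disturbance Policy}
To stay in $\mathcal G_\Theta$, we must use a constant $l_k$. The following special case of Lemma~\ref{lem:real} encodes the joint policy by a unit vector.

\begin{lemma}\label{lem:sphere}
Let $\nu=(\nu^0,\nu')\in\R\times\R^{m\times d}$ be a unit vector with $\nu^0\ge1/\sqrt2$. If
\begin{equation}
2\sqrt{2d}\,\Bigl|\sum_{k\le j}\tau\bigl(\ip{Y_k}{\nu}-\omega_k\bigr)\Bigr|\le M/8\quad\text{for all }j\le N,
\label{disc}
\end{equation}
then the record is a closed-loop trajectory of a plant in $\mathcal G_\Theta$.
\end{lemma}
\begin{IEEEproof}
Take $l_k\equiv l=\sqrt d/\nu^0\le\sqrt{2d}$ and $\theta=l\nu'$. Then $\|\theta\|^2=l^2-d\le d$ and $\Delta_k=2\tau l(\omega_k-\ip{Y_k}{\nu})$. Apply Lemma~\ref{lem:real}.
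\end{IEEEproof}

Nazarov's theorem \cite[Theorem~5.1]{gw} states that a curve in $\R^k$ whose convex hull has inradius $\rho$ has length at least $Ck^{3/2}\rho$, where $C>0$ is an absolute constant. We use it in the following form.

\begin{lemma}\label{lem:naz}
There is an absolute constant $C_0\ge1$ with the following property. For every polygonal path $\Gamma$ of length $\ell$ that starts at the origin of $\R^k$, some unit vector $\eta$ satisfies $\max_t|\ip{\Gamma(t)}{\eta}|\le C_0\ell k^{-3/2}$.
\end{lemma}
\begin{IEEEproof}
The set $\Gamma\cup(-\Gamma)$ is traced by a curve of length $2\ell$. Its convex hull has support function $\eta\mapsto\max_t|\ip{\Gamma(t)}{\eta}|$. The hull therefore contains the centered ball whose radius is the minimum of this function over unit vectors. Apply Nazarov's theorem.
\end{IEEEproof}

The adversary will determine $\nu$ one scale at a time. At each scale, it moves $\nu$ in a direction that the accumulated inputs have barely tested.

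\begin{theorem}\label{thm:Theta}
There is an absolute constant $c_0>0$ such that, for the features \eqref{features} with $p\ge2$, $b\ge3\sqrt d$, and $W\ge Mp^{3/2}$,
\[
\beta_\Theta(W)\ge c_0Mp^{3/2}\log\Bigl(1+\frac W{Mp^{3/2}}\Bigr).
\]
\end{theorem}
\begin{IEEEproof}
Set
\[
B=\frac{Mp^{3/2}}{4000C_0},\qquad J=\Bigl\lfloor\log_{16}\frac W{4B}\Bigr\rfloor,\qquad\bar E=W.
\]
Then $J\ge1$ and $J\ge\log_{16}(1+W/(Mp^{3/2}))$, so it suffices to force excess $JB$. In addition to \eqref{tau}, require $2\sqrt{2d}\,J(\tau W)^{1/2}\le M/40$.

\emph{Step 1: Replies.} Let $\rho_j=4^{-j}$ for $1\le j\le J$, let $\rho_{J+1}=0$, and let $\delta_j=(\rho_j^2-\rho_{j+1}^2)^{1/2}\le4^{-j}$. Define vectors in $\R^{p+1}$ by
\[
\nu_1=\bigl((1-\rho_1^2)^{1/2},\mathbf0\bigr),\qquad\nu_{j+1}=\nu_j+\delta_j\eta_j,
\]
where the unit vector $\eta_j\perp\nu_j$ is chosen in Step~3. Then $|\nu_j|^2=1-\rho_j^2$, and $|\nu_j-\nu_i|\le\frac43\rho_i$ for $j\ge i$. Thus $\nu\triangleq\nu_{J+1}$ is a unit vector within $1/3$ of $\nu_1$. Its first coordinate is positive and $\|\nu'\|\le1/3$, so $\nu^0\ge1/\sqrt2$.

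Group the rounds into consecutive phases $1,\ldots,J$. For a round $k$ in phase $j$, put $e_k=|Y_k|^2-\ip{Y_k}{\nu_j}^2$. The phase closes with the first round at which its sum of $\tau e_k$ reaches $B$. The reply to this closing round is $\omega_k=0$. Let $\mathcal A_j$ be the set of the other completed rounds of the phase, and reply to them with $\omega_k=\ip{Y_k}{\nu_j}$. The vector $\eta_j$ is chosen when phase $j$ closes. After phase $J$, reply with $\omega_k=\ip{Y_k}{\nu}$. If the experiment stops earlier, treat the later phases as empty and choose the remaining $\eta_j$ by the same rule. For $k\in\mathcal A_i$, we have
\begin{equation}
e_k\ge\rho_i^2|Y_k|^2\ge\rho_i^2d,\qquad e_k\ge|Y_k-\omega_k\nu_i|^2,\qquad\sum_{k'\in\mathcal A_i}\tau e_{k'}<B.
\label{phase}
\end{equation}

\emph{Step 2: Excess.} If all phases close, then $\sum\tau\omega_k^2\le\sum\tau|Y_k|^2-JB\le W-JB$. Otherwise, \eqref{phase} gives
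\[
\sum\tau\omega_k^2\le\sum_{j\le J}16^jB\le W/2\le W-JB.
\]
In both cases, \eqref{bessel} shows that $E_w(T)\le W$ and that the excess is at least $JB$.

\emph{Step 3: Directions.} Let $S_j$ be the sum of $\tau Y_k$ over $\mathcal A_1\cup\cdots\cup\mathcal A_j$. Let $\mathbf\Pi_j$ be the orthogonal projection onto $\{\nu_j,S_j\}^\perp$, a space of dimension at least $p-1\ge p/2$. For $i\le j$ and $k\in\mathcal A_i$, the bounds \eqref{phase} give
\[
|\mathbf\Pi_jY_k|\le|Y_k-\omega_k\nu_j|\le\sqrt{e_k}+\tfrac43\rho_i|Y_k|\le3\sqrt{e_k}\le\frac{3\cdot4^ie_k}{\sqrt d}.
\]
Form the polygonal path from the origin whose steps are $2^{j-i}\tau\mathbf\Pi_jY_k$, for $i\le j$ and $k\in\mathcal A_i$, in chronological order. Its length is at most
\[
\sum_{i\le j}2^{j-i}\,\frac{3\cdot4^iB}{\sqrt d}\le\frac{6\cdot4^jB}{\sqrt d}.
\]
By Lemma~\ref{lem:naz}, there is a unit vector $\eta_j\in\{\nu_j,S_j\}^\perp$ whose inner product with every point of this path has absolute value at most $4^j\xi$, where
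\[
\xi\triangleq\frac{17C_0B}{\sqrt d\,p^{3/2}}=\frac{17M}{4000\sqrt d}.
\]
Subtracting two points of the path shows that, for every initial segment $\mathcal A$ of $\mathcal A_i$ with $i\le j$,
\begin{equation}
\delta_j\Bigl|\sum_{k\in\mathcal A}\tau\ip{Y_k}{\eta_j}\Bigr|\le2\xi\,2^{i-j}.
\label{seg}
\end{equation}

\emph{Step 4: Consistency.} For $k\in\mathcal A_i$, we have $\ip{Y_k}{\nu}-\omega_k=\sum_{j=i}^J\delta_j\ip{Y_k}{\eta_j}$. Fix a round $k_0\le N$. Let $i_0$ be its phase, with $i_0=J+1$ if it comes after phase $J$. The rounds in $\bigcup_i\mathcal A_i$ contribute $\sum_{j\le J}F_j$ to the partial sum in \eqref{disc} ending at $k_0$, where
\[
F_j\triangleq\delta_j\sum_{i\le j}\ \sum_{k\in\mathcal A_i,\ k\le k_0}\tau\ip{Y_k}{\eta_j}.
\]
If $j<i_0$, then $F_j=\delta_j\ip{S_j}{\eta_j}=0$. If $j\ge i_0$, then summing \eqref{seg} over $i\le i_0$ gives $|F_j|\le4\xi\,2^{i_0-j}$. Hence $\sum_j|F_j|\le8\xi$. The closing rounds contribute at most $J(\tau W)^{1/2}$, and rounds after phase $J$ contribute nothing. The left-hand side of \eqref{disc} is therefore at most
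\[
2\sqrt{2d}\,\bigl(8\xi+J(\tau W)^{1/2}\bigr)\le M/10+M/40=M/8.
\]
Lemma~\ref{lem:sphere} realizes the record in $\mathcal G_\Theta$.
\end{IEEEproof}

The same construction shows that the disturbance must be measured for any sublinear rate to be possible.

\begin{proposition}\label{prop:blind}
For the features \eqref{features} and $b\ge3\sqrt d$, suppose that a controller uses only the record of $x$. For every $W>0$, some plant in $\mathcal G_\Theta$ and some disturbance give $E_w(T)\le W$ and $E_z(T)=2W$ at some time $T$.
\end{proposition}
\begin{IEEEproof}
Take $\bar E=2W$. Since $w$ does not enter \eqref{ref}, the vectors $Y_k$ do not depend on the replies. Fix $\mathbf E\in\R^{m\times d}$ with $\|\mathbf E\|=1$. The vectors $(1,\pm\mathbf E)/\sqrt2$ are orthonormal. By \eqref{bessel}, one of them, say $\nu$, satisfies $\sum_{k\le N}\tau\ip{Y_k}{\nu}^2\le W$. Use the replies $\omega_k=\ip{Y_k}{\nu}$ and apply Lemma~\ref{lem:sphere}.
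\end{IEEEproof}

\subsection{Minimax Rates and Attenuation Bias}
The upper and lower bounds now combine to answer the question posed in the Introduction.

\begin{corollary}\label{cor:main}
Consider the features \eqref{features} with $p\ge2$ and $b\ge3\sqrt d$.
\begin{itemize}
\item[1)] For all sufficiently large $W$, the ratio $\beta_\Theta(W)/(Mp^{3/2}\log W)$ lies between two positive absolute constants, and
\[
\frac19\le\frac{\beta_K(W)}{M^{2/(p+2)}W^{p/(p+2)}}\le12b^2+3.
\]
\item[2)] Let $0<\varepsilon\le1/18$, and require $E_z(T)\le(1+\varepsilon)E_w(T)+B_\varepsilon$ for all $w$ and $T<T_{\max}$. On $\mathcal G_\Theta$, Algorithm~\ref{alg} with $\mu=M/(1+4b^2)$ meets this requirement, for all such $\varepsilon$ at once, with
\[
B_\varepsilon=12MD^{3/2}\log\frac{360(1+4b^2)D^{3/2}}{\varepsilon}.
\]
On $\mathcal G_K$, every controller that meets it has
\[
B_\varepsilon\ge\frac M{18}\,(18\varepsilon)^{-p/2}.
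\]
\end{itemize}
\end{corollary}
\begin{IEEEproof}
Part 1) follows from Corollary~\ref{cor:up}, Proposition~\ref{prop:net}, Theorems~\ref{thm:K} and \ref{thm:Theta}, and $D\le4p$. For part 2), concavity gives $\log(E_w+\Lambda)\le\log(2\Lambda/\varepsilon)+\varepsilon E_w/(2\Lambda)$. Substitution into \eqref{logbound} proves the first claim. On $\mathcal G_K$, the requirement implies $B_\varepsilon\ge\beta_K(W)-\varepsilon W$ for every $W$. At $W=M(18\varepsilon)^{-(p+2)/2}\ge M$, Theorem~\ref{thm:K} gives $\beta_K(W)\ge2\varepsilon W$. Hence $B_\varepsilon\ge\varepsilon W$, which is the second claim.
\end{IEEEproof}

Table~\ref{tab} collects the three regimes. The value function is unparametrized in each of them.

\begin{table}[ht]
\centering
\caption{Minimax Excess as $W\to\infty$ Under the Hypotheses of Corollary~\ref{cor:main}}\label{tab}
\begin{tabular}{lll}
\toprule
\textbf{Policies linear in $\phi$} & \textbf{Measured signals} & \textbf{Order of the excess}\\
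\midrule
Control and disturbance & $x$ and $w$ & $Mp^{3/2}\log W$\\
Control only & $x$ and $w$ & $M^{2/(p+2)}W^{p/(p+2)}$, for fixed $b$\\
Control and disturbance & $x$ only & at least $W$\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}
The upper bounds hold for every feature map with $|\phi|^2\le Q$, whereas the lower bounds are worst-case statements for \eqref{features}. The plant \eqref{hard} depends on the controller and on $W$, and its derivatives are not uniformly bounded. The lower bounds do not cover smaller classes, such as linear plants, or randomized controllers judged in expectation.
\end{remark}

\section{Illustrative Example}
We give an analytical example in which the policies have finitely many parameters while the critic does not. Consider the network of phase variables
\[
C_i(x_i)\,\dot x_i=\bigl[\mathbf A\phi(x)+\mathbf B_1u+\mathbf B_2w\bigr]_i,\qquad\phi_i(x)=\sin x_i,\qquad i=1,\ldots,n,
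\]
with $Q=|\phi|^2$. The matrices are unknown. So are the functions $C_i$, which are smooth, even, and $2\pi$-periodic, with $0<C_i\le\bar C$. Suppose that the game algebraic Riccati equation
\[
\mathbf A^\top\mathbf P+\mathbf P\mathbf A+\mathbf I-\mathbf P\mathbf B_1\mathbf B_1^\top\mathbf P+\mathbf P\mathbf B_2\mathbf B_2^\top\mathbf P=\mathbf0
\]
has a diagonal solution $\mathbf P\succ0$. For instance, $\mathbf P=\mathbf I$ works whenever $\mathbf A+\mathbf A^\top=\mathbf B_1\mathbf B_1^\top-\mathbf B_2\mathbf B_2^\top-\mathbf I$. Define
\[
V(x)=2\sum_{i=1}^n\mathbf P_{ii}\int_0^{x_i}C_i(t)\sin t\,dt.
\]
Then $\dot V=2\phi^\top\mathbf P(\mathbf A\phi+\mathbf B_1u+\mathbf B_2w)$. Completing the squares gives \eqref{hji} with $\mathbf K^*=\mathbf B_1^\top\mathbf P$ and $\mathbf L^*=\mathbf B_2^\top\mathbf P$. The function $V$ is periodic, and $0\le V\le4\bar C\operatorname{tr}\mathbf P$.

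As the $C_i$ vary, these critics span an infinite-dimensional space, so no fixed finite basis contains them all. Nevertheless, Corollary~\ref{cor:up} applies with $M=4\bar C\operatorname{tr}\mathbf P$, $b=\max(\|\mathbf K^*\|,\|\mathbf L^*\|)$, and $D=1+n(n+1)/2+sn$. For every $w\in L_2[0,\infty)$, Algorithm~\ref{alg} switches finitely often, keeps the regulated energy finite, and satisfies \eqref{logbound}. It reads only the signals $\sin x_i$ and $w$.

\section{Conclusion}
The critic and the disturbance policy are both absent from the feedback law, but they play different roles in learning. For control-affine games with bounded value and measured disturbances, a linear model of the two policies gives logarithmic excess without any model of the critic. If the model of the disturbance policy is removed as well, then in the worst case no deterministic controller improves on the exponent of exhaustive search over the control gains. Three questions remain open. The first is whether the quartic update can be replaced by a polynomial-time one. The second is whether randomization helps. The third is the optimal dependence on $d$ for dense features and a fixed number of inputs, where the present worst-case bounds are $d^{3/2}$ and $d^3$.

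\end{document}
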